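# Online Ranking with First-Click Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system ranks a fixed set of $m$ objects for $T$ users with arbitrary binary preferences. Chaudhuri and Tewari showed that if it sees only the *relevance of the top object*, then NDCG, MAP and AUC all force linear regret. We ask what happens if it sees the *top relevant object*, that is, a single click. All three measures become learnable, but at very different costs. For NDCG the minimax regret is $\Theta(m^{1/3}(T/\log m)^{2/3})$, attained by an efficient algorithm. For MAP it is $m^{1/3}T^{2/3}$ up to a factor $O(\log^{2/3}m)$. For AUC, no learner asymptotically improves on the guarantee of random ranking within $\exp(o(\sqrt m))$ rounds. Bringing the average AUC regret down to $\varepsilon$ takes
$$\exp\Big((\pi+o(1))\sqrt{2m\ln(1/\varepsilon)}\Big)$$
rounds, whenever $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$.

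## 1 Introduction

Suppose that a system shows the same $m$ objects to a stream of users who disagree about which of them are relevant. Each ranking is scored against the user's whole relevance vector, most of which stays hidden, and the system competes with the best fixed ranking in hindsight.

Chaudhuri and Tewari (2015) studied this game when only the relevance of the top object is revealed. They found a divide between ranking measures. DCG and PairwiseLoss have minimax regret $\Theta(T^{2/3})$, whereas the normalized measures NDCG, MAP and AUC have linear regret. Chaudhuri and Tewari (2017) and Zhang and Tewari (2023) extended the model to top-$k$ feedback. The latter settled the rates in $T$ for the unnormalized measures and noted the difficulty of building unbiased estimators for the normalized ones.

Is the obstacle that the user reports on only one object, or that this object sits at a fixed position? We let the user read down the list and point to the first object that she finds relevant. We call this *first-click feedback*. It determines the top-1 feedback and still takes one action by the user. Two situations produce it.

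**Search Logs:** A user scans a page from the top and clicks on the first suitable result, as in the cascade model (Craswell et al., 2008). The operator has only these clicks but is evaluated by NDCG or MAP.

**Paid Assessment:** An assessor works down a list and stops at the first relevant document. The number of relevant documents, which every normalizer depends on, is not recorded.

Learning from such clicks is well studied when the reward is itself a click (Radlinski et al., 2008; Kveton et al., 2015). Our reward is unobserved, so the game is one of partial monitoring. Luo et al. (2026) study average precision in a batch model in which several random relevant objects are reported. To our knowledge, regret under the normalized measures has not been determined for first-click feedback.

Stopping at the first success is the classical way to estimate a reciprocal (Haldane, 1945). We show that it also handles the NDCG normalizer, exactly and with small nonnegative weights. AUC behaves differently because it also divides by the number of *irrelevant* objects. This leads to approximate inclusion–exclusion (Linial and Nisan, 1990) and to approximating the OR function by polynomials with small coefficients.

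The scale $\sqrt{m\log(1/\varepsilon)}$ is familiar from the approximate degree of OR (Nisan and Szegedy, 1994; Buhrman et al., 1999). At constant error, the least coefficient weight is known to lie between $2^{\Omega(\sqrt m)}$ and $m^{O(\sqrt m)}$ (see Chattopadhyay et al., 2025). For vanishing error we find the exact constant in the exponent. Our use of complex analysis for the trade-off between bias and size follows work on population recovery (Polyanskiy et al., 2017).

## 2 Notation and Preliminaries

There are $m\ge3$ objects, and a ranking $\sigma$ places object $i$ at position $\sigma(i)$. For a relevance vector $r\in\{0,1\}^m$, write
$$\bar r=\mathbf 1-r,\qquad s=\|r\|_1,\qquad z=m-s.$$
We set $r/s=0$ if $s=0$, and $\bar r/z=0$ if $z=0$. The standard basis vectors are $e_i$, and $c,C$ denote positive absolute constants that may change from line to line.

An oblivious adversary fixes $r_1,\dots,r_T$. In round $t$ the learner plays $\sigma_t$ and observes only $N(\sigma_t,r_t)$, where
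$$N(\sigma,r)=\text{the number of objects ranked above every relevant object}.$$
Thus $N=m$ if $r=0$. We write $e_{\rm top}$ for the basis vector of the object at position 1, and $e_{\rm click}$ for that of the object at position $N+1$. If $N=m$, then $e_{\rm click}=0$.

For a gain $G$, the **minimax regret** is
$$R_T=\inf_{\text{learner}}\ \max_{r_1,\dots,r_T}\Big(\max_\sigma\sum_tG(\sigma,r_t)-\mathbb E\sum_tG(\sigma_t,r_t)\Big).$$
Losses are negated to make them gains. Our lower bounds draw the $r_t$ independently from a hidden distribution and compare with the best ranking for that distribution. This can only underestimate $R_T$.

## 3 Ranking Measures

When its normalizer vanishes, a measure is given a constant value. The choice does not affect regret, so we use the values implied by the formulas below.

**NDCG:** Put $f_j=1/\log_2(1+j)$, $f(\sigma)=(f_{\sigma(1)},\dots,f_{\sigma(m)})$ and $Z(s)=f_1+\dots+f_s$. This gain is
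$$NDCG(\sigma,r)=f(\sigma)\cdot r/Z(s),$$
taken to be $0$ when $r=0$.

**MAP:** This gain averages, over relevant objects $b$, the fraction of the top $\sigma(b)$ objects that are relevant. It has the pairwise expansion (cf. Ramaswamy et al., 2013)
$$1-MAP(\sigma,r)=\sum_{a,b}\frac{\bar r(a)r(b)}{s}\,\frac{\mathbb 1(\sigma(a)<\sigma(b))}{\sigma(b)}.\tag{1}$$

**AUC:** This loss is $PL/(sz)$, where $PL$ counts the pairs in which an irrelevant object precedes a relevant one. The relevant objects have mean position $(s+1)/2+PL/s$, and the irrelevant ones have mean position $s+(z+1)/2-PL/z$. Subtracting gives
$$AUC(\sigma,r)=\frac12+u(\sigma)\cdot\Big(\frac rs-\frac{\bar r}z\Big),\qquad u(\sigma)_i=\frac{\sigma(i)-(m+1)/2}{m}.\tag{2}$$

## 4 Summary of Results

All results concern first-click feedback. Proofs not given in the main text are in the appendix.

**Result 1:** For fixed $m$, every ranking measure has regret $O(T^{2/3})$. This rate is tight for NDCG, MAP and AUC.

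**Result 2:** For NDCG and $T\ge m\ln m$, we have $R_T=\Theta(m^{1/3}(T/\log m)^{2/3})$ with absolute constants. An algorithm using $O(m^2)$ operations per round attains this.

**Result 3:** For MAP and $T\ge m$, we have $c\,m^{1/3}T^{2/3}\le R_T\le C\,m^{1/3}(T\log m)^{2/3}$.

**Result 4:** For AUC, as $m\to\infty$,
$$\frac{R_T}{T}=\begin{cases}\dfrac12-o(1)&\text{if }\ln T=o(\sqrt m),\\[3mm]\exp\Big(-(1+o(1))\dfrac{\ln^2T}{2\pi^2m}\Big)&\text{if }\ln T/\sqrt m\to\infty\text{ and }\ln T=o(m).\end{cases}$$

## 5 Relevant Definitions from Partial Monitoring

We specialize the terminology of Bartók et al. (2014).

**Definition 1:** The *signal matrix* of $\sigma$ has one row for each $j\in\{0,\dots,m\}$, namely the function $r\mapsto\mathbb 1(N(\sigma,r)=j)$.

**Definition 2:** The game is *globally observable* if every difference $G(\sigma,\cdot)-G(\sigma',\cdot)$ lies in the span of the rows of all the signal matrices.

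A finite globally observable game has minimax regret $O(T^{2/3})$, with a constant that depends on the game (Cesa-Bianchi et al., 2006; Bartók et al., 2014).

For a set $S$ of objects, let $A_S$ be the event that all of them are irrelevant. Then
$$\{N(\sigma,r)\ge j\}=A_S\quad\text{when $S$ consists of the top $j$ objects of }\sigma.\tag{3}$$

## 6 Minimax Regret for a Fixed Number of Objects

### 6.1 Global Observability

**Theorem 1.** *Every ranking measure is globally observable under first-click feedback.*

*Proof.* By (3), the span of the rows contains $\mathbb 1(A_S)=\prod_{i\in S}\bar r(i)$ for every $S$. These monomials span all real functions on $\{0,1\}^m$. ∎

### 6.2 Minimax Regret Bound

An object that every user likes belongs at the top, where it absorbs every click. The learner must demote it to learn anything else, which gives the following bound.

**Theorem 2.** *Let $\kappa=1/\ln m$ for NDCG and $\kappa=1$ for MAP and AUC. Let $c_0=1/6$ for NDCG and MAP, and $c_0=1/(2m)$ for AUC. For $T\ge m/\kappa$,*
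$$R_T\ge c\,c_0\,m^{1/3}(\kappa T)^{2/3}.$$

**Corollary 3.** *For fixed $m$, each of NDCG, MAP and AUC has minimax regret $\Theta(T^{2/3})$.*

The classification of partial monitoring games therefore puts the three measures in one class. Their differences appear in the dependence on $m$.

## 7 Efficient Algorithm for Obtaining Minimax Regret under NDCG

Under a uniformly random ranking, the clicked object is uniform among the relevant ones, so $\mathbb E\,e_{\rm click}=r/s$. To obtain $r/Z(s)$, we weight the click by its depth. Define $w_0,\dots,w_{m-1}$ by the triangular system
$$\sum_{j=0}^{m-s}w_j\,\frac{\binom{m-1-j}{s-1}}{\binom ms}=\frac{s}{Z(s)},\qquad s=1,\dots,m,\tag{4}$$
and put $w_m=0$. The left side of (4) is $\mathbb E\,w_N$ under a uniform ranking. For $m=3$, the solution is approximately $(1.408,\,0.863,\,0.729)$.

> **Algorithm 1: Ranking with First-Click Feedback**
>
> 1. Let $K$ be the convex hull of the vectors $f(\sigma)$, and let $D$ bound its diameter. Put $V=w_0$.
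> 2. Set $\gamma=\min\{1,(D^2V^2/T)^{1/3}\}$ and $\eta=(D/V)\sqrt{\gamma/T}$. Choose any $x_1\in K$.
> 3. For $t=1,\dots,T$:
>    - With probability $\gamma$, play a uniform ranking, form $v=w_Ne_{\rm click}$, and set $\hat g_t=v/\gamma$.
>    - Otherwise, play a random $\sigma_t$ with $\mathbb E f(\sigma_t)=x_t$, and set $\hat g_t=0$.
>    - Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta\hat g_t$ onto $K$.

**Discussion of Algorithm 1.** The update is online gradient ascent (Zinkevich, 2003). The set $K$ is the base polytope of the submodular function $S\mapsto Z(|S|)$, which depends only on cardinality. Projection onto such a polytope and decomposition into its vertices take $O(m^2)$ operations (Suehiro et al., 2012). Solving (4) takes $O(m^2)$ operations once.

**Theorem 4.** *One may take $D=C\sqrt m/\ln^2m$. Algorithm 1 then has NDCG regret at most $C\,m^{1/3}(T/\ln m)^{2/3}$.*

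For a general right side, the solution of (4) can be exponentially large in $m$. The first of the two lemmas behind Theorem 4 rules this out for NDCG.

**Lemma 5.** *The weights satisfy $0\le w_{m-1}\le\dots\le w_0\le\log_2(1+m)$. For $r\ne0$ and a uniform ranking, $\mathbb E[w_Ne_{\rm click}]=r/Z(s)$.*

The second lemma allows bias, so that we can reuse it for AUC.

**Lemma 6.** *Let a gain take values in an interval of length one and equal $F(\sigma)\cdot g(r)$ plus a constant. Suppose that the vectors $F(\sigma)$ have diameter at most $D$. Suppose also that a uniform ranking and its feedback determine a vector $v$ with*
$$\|v\|_2\le V,\qquad |F(\sigma)\cdot(\mathbb Ev-g(r))|\le\varepsilon/2\quad\text{for all }\sigma,r.$$
*Then Algorithm 1, run with this $F$, $v$ and $V$, has regret at most $\varepsilon T+2(DVT)^{2/3}$.*

## 8 Regret Bounds for MAP

By (1), MAP depends on pairs of objects. One click suffices because it also shows whether the top object was skipped. Under a uniform ranking, for $a\ne b$,
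$$\Pr(a\text{ is on top and }b\text{ is clicked})=\frac{\bar r(a)r(b)}{ms}.\tag{5}$$

**Theorem 7.** *For MAP, $R_T\le3\,(m\lceil\log_2m\rceil\ln m)^{1/3}\,T^{2/3}$.*

The standard analysis of exponential weights, applied to (5), gives a factor $m^{2/3}$. We obtain the optimal $m^{1/3}$ by using a separate learning rate for each dyadic prefix of the ranking. This adapts multiscale entropic regularization (Bubeck et al., 2018). We do not claim that this learner is efficient. Exact maximization of MAP is NP-hard even for a known distribution of users (Luo et al., 2026).

## 9 Non-Existence of Polynomial Regret Bounds for AUC

In this section $T$ depends on $m$, and limits are taken along any sequence $m\to\infty$. A uniform ranking has expected AUC loss $1/2$, so $R_T\le T/2$ holds without using any feedback.

**Theorem 8.** *If $\ln T=o(\sqrt m)$, then the minimax regret for AUC is $(1/2-o(1))T$.*

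In particular, AUC admits no bound of the form $\mathrm{poly}(m)\,T^{1-c}$. Our main theorem gives the speed of learning beyond this point.

**Theorem 9.** *If $\ln T/\sqrt m\to\infty$ and $\ln T=o(m)$, then the minimax regret for AUC is*
$$R_T=T\exp\Big(-(1+o(1))\frac{\ln^2T}{2\pi^2m}\Big).$$

The difficult term in (2) is $\bar r/z$. Estimating it amounts to separating the users who like everything from those who dislike a few objects.

Let $(z)_j=z(z-1)\cdots(z-j+1)$. Under a uniform ranking, $\Pr(N\ge j)=(z)_j/(m)_j$. Every function on $\{0,\dots,m\}$ has a unique expansion
$$P(z)=\sum_{j=0}^mb_j\frac{(z)_j}{(m)_j},\qquad\text{and we put }\|P\|=\sum_j|b_j|.$$
This is the $\ell_1$ norm of the coefficients of $P(y_1+\dots+y_m)$ as a multilinear polynomial on $\{0,1\}^m$. Hence $|P(z)|\le\|P\|$ and $\|PQ\|\le\|P\|\|Q\|$.

The next two lemmas supply the estimator and the adversary. In both, $k=k(m)$ is real, with $k/\sqrt m\to\infty$ and $k=o(m)$.

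**Lemma 10.** *There is a real function $P$ with $P(0)=1$,*
$$\|P\|\le e^{(\pi/2+o(1))k},\qquad\max_{1\le z\le m}|P(z)|\le e^{-(1/2-o(1))k^2/m}.$$

**Lemma 11.** *There is a real signed measure $\Delta^1$ on $\{r:r(1)=0\}$, invariant under permutations of the other objects, such that:*

1. *its total mass is zero and $\|\Delta^1\|_1\le1$;*
2. *$|\Delta^1(A_S)|\le e^{-\pi k/2+k^2/m}$ for every $S$;*
3. *$\Gamma:=\sum_r\Delta^1(r)/z\ \ge\ e^{-(1/2+o(1))k^2/m}$.*

Both proofs use the substitution $x=\tanh^2\zeta$, suggested by the classical diagonalization of the Hilbert matrix (Rosenblum, 1958). It maps the strip $|\operatorname{Im}\zeta|<\pi/4$ onto the unit disc, which is the source of the constant $\pi$.

**Corollary 12.** *Let $T(\varepsilon)$ be the least $T$ with AUC regret $R_T\le\varepsilon T$. For fixed $\varepsilon\in(0,1/2)$, we have $\ln T(\varepsilon)=\Theta(\sqrt m)$. If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$, then*
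$$\ln T(\varepsilon)=(\pi+o(1))\sqrt{2m\ln(1/\varepsilon)}.$$

**Note:** The hardness requires users who like most objects. If $z\ge m/2$ in every round, the estimator of Section D.4 can use $P(z)=(1-z/m)^d$, with error at most $2^{-d}$ and norm at most $2^d$. Optimizing $d$ in Lemma 6 then gives regret $O(m^{1/5}T^{4/5})$.

## 10 Conclusion

Reporting the top relevant object, in place of the relevance of the top object, removes the impossibility for normalized measures. NDCG and MAP can then be learned to fixed accuracy from a nearly linear number of users, while AUC needs $\exp(\Theta(\sqrt m))$ users.

The factor $\log^{2/3}m$ for MAP remains open, as does the exact AUC exponent when $\ln T$ is proportional to $m$. We have also assumed binary relevance and users who never overlook a relevant object.

---

## A Lower Bound on Regret

### A.1 Proof of Theorem 2

Let $G$ be NDCG, MAP or $-AUC$. Fix $0<\delta\le1/2$ and draw independent uniform signs $\theta_2,\dots,\theta_m$. Each user is equally likely to be of either of two types:

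- The first type has $r=e_1$.
- The second type has $r(1)=1$, and each $i\ge2$ is independently relevant with probability $(1+\delta\theta_i)/2$.

We reveal the type after each round, which can only help the learner. Put $G_\theta(\sigma)=\mathbb E[G(\sigma,r)\mid\theta]$.

**Regret of one ranking.** Moving object 1 to the top never lowers $G$. If it was not already there, the first type alone raises $G_\theta$ by at least $c_0$.

Now suppose that $a,b\ge2$ occupy positions $j,j+1$, with $\theta_a=-1$ and $\theta_b=1$. For the second type, the probabilities of $(r(a),r(b))=(0,1)$ and $(1,0)$ differ by $\delta$. Swapping $a$ and $b$ therefore raises $G_\theta$ by $(\delta/2)\mathbb Eg$. Here $g$ is the gain from changing the pattern $(0,1)$ at these positions to $(1,0)$, and the expectation is over the other coordinates.

- For NDCG, $g\ge(f_j-f_{j+1})/Z(m)\ge c/(m^2\ln m)$.
- For MAP, $g=(1+J)/(sj(j+1))$, where $J$ counts the relevant objects above position $j$. Since $\mathbb E(1+J)\ge j/4$, we get $\mathbb Eg\ge1/(4m^2)$.
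- For AUC, $g=1/(sz)\ge4/m^2$.

Let $I(\sigma,\theta)$ count the pairs in which a negative sign precedes a positive one. Sorting by adjacent swaps gives
$$\max G_\theta-G_\theta(\sigma)\ge c_0\mathbb 1(\sigma(1)\ne1)+c\kappa\delta m^{-2}I(\sigma,\theta).\tag{6}$$

**Information.** Call an object *read* in a round if the user is of the second type and all objects above it are irrelevant. Let $n_a$ be the expected number of rounds in which $a$ is read. Let $n$ be the expected number of rounds in which object 1 is not on top. Both expectations include $\theta$. Each read ends the scan with probability at least $1/4$, and no other object is read when object 1 is on top. Hence $\sum_{a\ge2}n_a\le4n$.

Fix a pair $a,b\ge2$ and the other signs. Compare the laws of the history under $(\theta_a,\theta_b)=(1,-1)$ and $(-1,1)$. In the chain rule for KL divergence, each read of $a$ or $b$ contributes $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$, and nothing else contributes. Averaged over the other signs, the divergence is at most $16\delta^2(n_a+n_b)$. Averaged also over pairs, it is at most $192\delta^2n/m$.

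By the inequalities of Pinsker and Jensen, the average total variation distance $\mathrm{TV}$ is at most $10\delta\sqrt{n/m}$. In any round, a pair is counted by $I$ with probability at least $(1-\mathrm{TV})/4$. So either $n>m/(400\delta^2)$, or $\mathbb EI(\sigma_t,\theta)\ge\binom{m-1}2/8$ for all $t$. By (6),
$$R_T\ge c\min\{c_0m/\delta^2,\ \kappa\delta T\}.$$
Take $\delta=\frac12(m/(\kappa T))^{1/3}$. ∎

## B Efficient Algorithm for NDCG

### B.1 Proof of Lemma 5

A *Stieltjes function* is a finite function on $(0,\infty)$ of the form $b+\int_{[0,\infty)}\nu(dy)/(x+y)$, with $b\ge0$ and $\nu\ge0$. We use three facts from Schilling et al. (2012, Chapter 6 and Theorem 7.3):

- A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function.
- Every complete Bernstein function has the form $\alpha+\beta x+\int_{(0,\infty)}(1-e^{-xy})\mu(dy)$, with $\alpha,\beta\ge0$ and $\mu\ge0$.
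- The function $\ln(1+x)$ is a complete Bernstein function.

Thus $f_x=1/\log_2(1+x)=\int\nu(dy)/(x+y)$ for some $\nu\ge0$. There is no constant term because $f_x\to0$.

Extend $Z$ to $x>0$ by $Z(x)=\sum_{n\ge1}(f_n-f_{n+x})$. This agrees with the original at integers and is increasing, so it is finite. Moreover,
$$\frac{Z(x)}x=\sum_{n\ge1}\int\frac{\nu(dy)}{(n+y)(x+n+y)}$$
is a Stieltjes function. Therefore
$$\frac{x}{Z(x)}=\alpha+\int(1-e^{-xy})\,\mu(dy),$$
where the linear term vanishes because $Z(x)\to\infty$.

The function $W(y)=\alpha+\mu((y,\infty))$ is nonnegative and nonincreasing. If $Y$ is exponential with rate $s$, then $\mathbb EW(Y)=s/Z(s)$ by Tonelli's theorem.

Generate the uniform ranking by sorting $m$ independent exponential variables of rate one. Their order statistics $Y_{(1)}<\dots<Y_{(m)}$ are independent of the ranking. The clicked object has value $Y_{(N+1)}$, which is the minimum of $s$ of the variables and so is exponential with rate $s$. Hence the numbers $\mathbb EW(Y_{(j+1)})$ solve (4), and by uniqueness they equal $w_j$.

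These numbers are nonnegative and nonincreasing in $j$. Taking $s=m$ in (4) gives $w_0=m/Z(m)\le\log_2(1+m)$. Finally, $\mathbb E[w_Ne_{\rm click}]$ is a multiple of $r$ by symmetry, and its coordinates sum to $s/Z(s)$. ∎

### B.2 Proof of Lemma 6

Projection is nonexpansive. Expanding $\|x_{t+1}-F(\sigma)\|_2^2$ and telescoping gives, for every fixed $\sigma$,
$$\sum_t(F(\sigma)-x_t)\cdot\hat g_t\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\hat g_t\|_2^2.$$
Given the past, $\hat g_t$ has mean $\mathbb Ev$, computed under $r_t$, and second moment at most $V^2/\gamma$. Replacing this mean by $g(r_t)$ costs at most $\varepsilon$ per round. Exploration costs at most $\gamma$ per round.

The regret is thus at most $\varepsilon T+\gamma T+DV\sqrt{T/\gamma}$, which is the claim if $\gamma<1$. If $\gamma=1$, the regret is at most $T\le(DVT)^{2/3}$. ∎

### B.3 Proof of Theorem 4

For $j>\sqrt m$ we have $f_j-f_m\le C\ln(m/j)/\ln^2m$. Also $\sum_{j\le m}\ln^2(m/j)\le2m$. So the squared diameter of $K$ is at most
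$$4\sum_j(f_j-f_m)^2\le4\sqrt m+\frac{Cm}{\ln^4m}\le\frac{C'm}{\ln^4m}.$$
By Lemma 5, Lemma 6 applies with $\varepsilon=0$ and $V\le\log_2(1+m)$. ∎

## C Regret Bounds for MAP

### C.1 Proof of Theorem 7

Let $L=\lceil\log_2m\rceil$. For a distribution $p$ on rankings, let $p^{(l)}$ be the law of the ordered prefix of length $\min(2^l,m)$. Then
$$B(p,q)=\sum_{l=1}^L\frac{\mathrm{KL}(p^{(l)}\|q^{(l)})}{\eta2^l}$$
is the Bregman divergence of a weighted sum of negative entropies.

Start with $p_1$ uniform. In round $t$, explore with a uniform ranking with probability $\gamma$, and otherwise draw from $p_t$. If an exploration round has $a$ on top and a click on $b\ne a$, define
$$\hat\ell_t(\sigma)=\frac m\gamma\,\frac{\mathbb 1(\sigma(a)<\sigma(b))}{\sigma(b)}.$$
In all other cases put $\hat\ell_t=0$. By (1) and (5), the conditional mean of $\hat\ell_t(\sigma)$ is $1-MAP(\sigma,r_t)$.

Let $p_{t+1}$ minimize $\langle p,\hat\ell_t\rangle+B(p,p_t)$. The term $l=L$ keeps the iterates strictly positive. The mirror descent inequality gives, for any point mass $q$,
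$$\sum_t\langle p_t-q,\hat\ell_t\rangle\le B(q,p_1)+\sum_t\Big[\langle p_t-p_{t+1},\hat\ell_t\rangle-B(p_{t+1},p_t)\Big].\tag{7}$$
There are at most $m^{2^l}$ prefixes at level $l$, so $B(q,p_1)\le L\ln m/\eta$.

Write $\hat\ell_t=\sum_ly_l$, where $y_l$ keeps the rankings with $2^{l-1}<\sigma(b)\le2^l$. Then $y_l$ depends only on the prefix at level $l$, and $0\le y_l\le m/(\gamma2^{l-1})$. For any distributions $p,p'$, any $y\ge0$ and any $\lambda>0$,
$$\langle p-p',y\rangle-\frac{\mathrm{KL}(p'\|p)}\lambda\le\langle p,y\rangle+\frac1\lambda\ln\langle p,e^{-\lambda y}\rangle\le\frac\lambda2\langle p,y^2\rangle.$$
Apply this at level $l$ with $\lambda=\eta2^l$, and sum over $l$. The bracket in (7) is then at most $(\eta m/\gamma)\langle p_t,\hat\ell_t\rangle$, whose expectation is at most $\eta m/\gamma$.

The regret is therefore at most
$$\gamma T+\frac{L\ln m}\eta+\frac{\eta mT}\gamma.$$
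Optimize $\eta$ and take $\gamma=(mL\ln m/T)^{1/3}$. If this exceeds one, the claimed bound exceeds $T$ and holds trivially. ∎

## D Non-Existence of Polynomial Regret Bounds for AUC

### D.1 Proof of Theorem 8

The argument matches low moments and makes high moments negligible, as in the folklore lower bound for OR cited in the introduction.

Fix an integer $q\ge2$ and take $q$ disjoint blocks of $n=\lfloor m/q\rfloor$ objects. Put $k=\lceil\log_2(mT)\rceil=o(\sqrt m)$.

For polynomials $p$ of degree at most $k$, Markov's inequality gives $|p'(0)|\le4k^2\max_{[0,1/2]}|p|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1/2]$ with
$$\|\nu\|_1\le4k^2,\qquad\int x^j\,d\nu=\mathbb 1(j=1)\quad(0\le j\le k).$$
Its positive and negative parts $\nu^\pm$ have the same mass $n\mu$, where $\mu\le2k^2/n=o(1)$.

Define two kinds of users, both of whom like every object outside block $l$. Under $U_l$, exactly one uniformly chosen object of the block is irrelevant. Under $B_{l,x}$, the objects of the block are independently irrelevant with probability $x$. Put
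$$V_l^\pm=\frac1n\int B_{l,x}\,d\nu^\pm(x),\qquad P_l=\frac{U_l+V_l^-+\sum_{l'\ne l}V_{l'}^+}{1+q\mu}.$$
Each $P_l$ is a probability distribution within total variation $q\mu=o(1)$ of $U_l$.

We have $(1+q\mu)P_l=\sum_{l'}V_{l'}^++E_l$, where $E_l=U_l-V_l^++V_l^-$. The moments of $\nu$ give $E_l(A_S)=0$ for $1\le|S|\le k$. By (3), for every ranking the law of $\min(N,k)$ does not depend on $l$. Also $P_l(N\ge k)\le2^{-k}$. We can therefore couple the $q$ games so that the learner plays the same rankings in all of them, except with probability at most $T2^{-k}\le1/m$.

If $i$ is the only irrelevant object, the loss is $(m-\sigma(i))/(m-1)$. For every $\sigma$, the loss under $U_l$ averaged over $l$ is thus at least
$$\frac{qn-1}{2(m-1)}=\frac12-o(1).$$
Placing block $l$ last gives loss at most $1/q$ under $U_l$. Hence $R_T/T\ge1/2-1/q-o(1)$, and $q$ is arbitrary. ∎

### D.2 Proof of Lemma 10

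For $H(x)=\sum_ja_jx^j$ analytic in the unit disc, define
$$H^*(z)=\sum_ja_j\frac{(z)_j}{m^j}=z!\,[v^z]\big(e^vH(v/m)\big),$$
where $[v^z]$ extracts a Taylor coefficient. Since $(m)_j\le m^j$ and $|a_j|\le\sup|H|$,
$$\|H^*\|\le(m+1)\sup_{|x|<1}|H(x)|.\tag{8}$$
For $H(x)=e^{-mx}-e^{-m}$, we have $H^*(z)=\mathbb 1(z=0)-e^{-m}$. We shall keep only the low frequencies of this $H$ in the variable $\zeta$.

**Splitting the frequencies.** Let $g(\zeta)=\exp(-m\tanh^2\zeta)-e^{-m}$. For real $\rho$ and $0\le\alpha<\pi/2$, put $p=\tanh\rho$ and $q=\tan\alpha$. Then
$$\tanh(\rho+i\alpha)=\frac{p(1+q^2)+iq(1-p^2)}{1+p^2q^2},$$
so $\operatorname{Re}\tanh^2(\rho+i\alpha)\ge p^2-q^2$.

For $|\rho|\le1$, this gives $|g(\rho+i\alpha)|\le e^{mq^2-cm\rho^2}+e^{-m}$. For $|\rho|\ge1$, we have $p^2\ge1/2$ and $|1-\tanh^2(\rho+i\alpha)|\le\sinh^{-2}\rho$. The mean value inequality then gives $|g(\rho+i\alpha)|\le me^{mq^2-m/2}\sinh^{-2}\rho$. Hence
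$$\int|g(\rho+i\alpha)|\,d\rho\le Cm^{-1/2}e^{m\tan^2\alpha}.$$

The function $g$ is even, and real on the real line. Fourier inversion and a contour shift give
$$g(\zeta)=\int_0^\infty\hat g(\omega)\cos(2\omega\zeta)\,d\omega,\qquad|\hat g(\omega)|\le Cm^{-1/2}e^{m\tan^2\alpha-2\alpha\omega},$$
with $\hat g$ real. The representation holds for $|\operatorname{Im}\zeta|<\pi/2$.

Write $g=g_0+g_1$, where $g_0$ is the integral over $[0,k]$. Put $\beta=k/(2m)=o(1)$ and suppose that $\tau=|\operatorname{Im}\zeta|<\pi/4$. Take $\alpha=0$ for $g_0$ and $\alpha=\tau+\beta$ for $g_1$. Since $m^{-1/2}/\beta\to0$, we obtain
$$|g_0(\zeta)|\le Cke^{2k\tau},\qquad|g_1(\zeta)|\le C\exp\big(m\tan^2(\tau+\beta)-k^2/m\big).\tag{9}$$

Because $g_0$ and $g_1$ are even, the functions $H_i(x)=g_i(\operatorname{artanh}\sqrt x)$ are analytic in the unit disc, and $H_0+H_1=H$. By (8) and (9),
$$\|H_0^*\|\le e^{(\pi/2+o(1))k},\qquad H_0^*(0)=1-e^{-m}-g_1(0)=1+o(1).\tag{10}$$

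**A pointwise estimate.** Fix $\eta\in(0,1/10)$. Let $1\le z<m$ and $\xi=z/m$. For $x=\xi e^{i\psi}$, put $y=\sqrt\xi\,|\sin(\psi/2)|$. Then
$$\tau=|\operatorname{Im}\operatorname{artanh}\sqrt x|=\frac12\arctan\frac{2y}{1-\xi}\le\frac y{1-\xi}.$$
Cauchy's formula on the circle $|v|=z$, together with $z!\,e^zz^{-z}\le e\sqrt z$, gives
$$|H_i^*(z)|\le C\sqrt z\int_{-\pi}^\pi e^{-2my^2}|H_i(x)|\,d\psi\le C_\eta\sup_\psi e^{-2(1-\eta)my^2}|H_i(x)|.\tag{11}$$
The last step uses $\sqrt z\int_{-\pi}^\pi e^{-2\eta z\sin^2(\psi/2)}d\psi\le C/\sqrt\eta$.

**The function $P$.** Let $d=\lceil\eta k\rceil$ and
$$P(z)=(1-z/m)^d\,H_0^*(z)/H_0^*(0).$$
Then $P(0)=1$ and $\|P\|\le2^de^{(\pi/2+o(1))k}$.

Put $\xi_1=e^{-2/\eta}$. Choose $\xi_0=\xi_0(\eta)\in(0,1/2)$ so small that, for large $m$, we have $\tan^2(\tau+\beta)\le(1+\eta)(y+\beta)^2$ whenever $\xi\le\xi_0$. There are three ranges of $z\ge1$.

*Case $\xi\le\xi_0$.* We have
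$$\max_y\big[(1+\eta)(y+\beta)^2-2(1-\eta)y^2\big]=\frac{2(1-\eta^2)}{1-3\eta}\beta^2.$$
Since $m\beta^2=k^2/(4m)$, bounds (9) and (11) give $|H_1^*(z)|\le C_\eta e^{-(1/2-O(\eta))k^2/m}$. As $H_0^*(z)=-e^{-m}-H_1^*(z)$, a bound of the same form holds for $|P(z)|$.

*Case $\xi_0<\xi\le1-\xi_1$.* By (9) and (11),
$$|H_0^*(z)|\le C_\eta k\sup_ye^{-my^2+2ky/\xi_1}=C_\eta ke^{k^2/(m\xi_1^2)}=e^{o(k)}.$$
So $|P(z)|\le e^{-\eta\xi_0k+o(k)}$, which is at most $e^{-k^2/m}$ for large $m$.

*Case $1-\xi_1<\xi\le1$.* Here $(1-\xi)^d\le e^{-2k}$. By (10), $|P(z)|\le e^{-(2-\pi/2-o(1))k}$, which is also at most $e^{-k^2/m}$ for large $m$.

These bounds hold for each fixed $\eta$ and all large $m$. Since $k^2/m\to\infty$, letting $\eta\to0$ sufficiently slowly proves the lemma. ∎

### D.3 Proof of Lemma 11

Let $\omega=k+\frac{\sqrt m}2(U+U')$, where $U,U'$ are independent and uniform on $[0,1]$. Define the entire function
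$$\phi(\zeta)=\mathbb Ee^{2i\omega\zeta}=e^{2ik\zeta}\Big(\frac{e^{i\sqrt m\zeta}-1}{i\sqrt m\,\zeta}\Big)^2.$$
For $\tau\ge0$ we have $|\phi(\rho+i\tau)|\le e^{-2k\tau}\min\{1,4/(m\rho^2)\}$, so
$$\int|\phi(\rho+i\tau)|\,d\rho\le8m^{-1/2}e^{-2k\tau}.\tag{12}$$

On $\{r:r(1)=0\}$, let $B_x(r)=x^{z-1}(1-x)^{m-z}$. For $x\in[0,1]$, this makes each other object independently irrelevant with probability $x$. With $\beta=k/(2m)$, put
$$M=8m^{-1/2}e^{-k^2/m+2m\tan^2\beta},\qquad\Delta^1=\frac1M\int_{\mathbb R}\phi(\zeta)\,B_{\tanh^2\zeta}\,d\zeta.$$
This measure is real because $\phi(-\zeta)=\overline{\phi(\zeta)}$ on the real line, and it has the required invariance. The integrand is analytic and $O(|\zeta|^{-2})$ in the strip $0\le\operatorname{Im}\zeta\le\pi/4$. We may therefore move the contour within this strip.

**Property 1.** The total mass is $M^{-1}\int\phi$. This is zero, as we see by moving the contour to height $\tau\to\infty$ and using (12). For $x=\tanh^2(\rho+i\beta)$,
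$$|x|+|1-x|=\frac{\sinh^2\rho+\sin^2\beta+1}{\sinh^2\rho+\cos^2\beta}\le1+2\tan^2\beta.$$
Hence $\|B_x\|_1=(|x|+|1-x|)^{m-1}\le e^{2m\tan^2\beta}$. Moving the contour to height $\beta$ and using (12) gives $\|\Delta^1\|_1\le1$.

**Property 2.** We have $B_x(A_S)=x^{|S\setminus\{1\}|}$, and $|\tanh\zeta|=1$ at height $\pi/4$. By (12),
$$|\Delta^1(A_S)|\le8m^{-1/2}e^{-\pi k/2}/M\le e^{-\pi k/2+k^2/m}.$$

**Property 3.** Under $B_x$ we have $z=1+\mathrm{Bin}(m-1,x)$, so
$$\sum_r\frac{B_x(r)}z=\frac{1-(1-x)^m}{mx}=\frac1m\sum_{n=0}^{m-1}(1-x)^n.$$
The term $n=0$ integrates to zero against $\phi$. Consequently
$$\Gamma=\frac1{mM}\sum_{n=1}^{m-1}\mathbb E\,I_n(\omega),\qquad I_n(\omega)=\int_{\mathbb R}\frac{e^{2i\omega\zeta}}{\cosh^{2n}\zeta}\,d\zeta.$$
The substitution $y=(1+\tanh\zeta)/2$ gives the beta integral $I_n(\omega)=2^{2n-1}\mathrm B(n+i\omega,n-i\omega)$. By Euler's product for the gamma function,
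$$I_n(\omega)=I_n(0)\prod_{l\ge n}(1+\omega^2/l^2)^{-1}>0.$$
Since $\cosh\zeta\le e^{\zeta^2/2}$, we have $I_n(0)\ge\sqrt{\pi/n}$. Thus, for $2\le n\le m$,
$$I_n(\omega)\ge m^{-1/2}e^{-\omega^2/(n-1)}.$$

Fix $\eta\in(0,1/2)$ and keep the terms with $n-1\ge(1-\eta)m$. For large $m$ there are at least $\eta m/2$ of them. As $k\le\omega\le k+\sqrt m$,
$$\Gamma\ge\frac\eta{16}\exp\Big(\frac{k^2}m-2m\tan^2\beta-\frac{(k+\sqrt m)^2}{(1-\eta)m}\Big).$$
Here $2m\tan^2\beta=(1/2+o(1))k^2/m$ and $\sqrt m=o(k)$. Letting $\eta\to0$ sufficiently slowly finishes the proof. ∎

### D.4 Proof of Theorem 9

Fix $\eta\in(0,1)$. The hypotheses give $m=T^{o(1)}$ and $\exp(\ln^2T/m)=T^{o(1)}$.

**Upper bound.** Take $k=(1-\eta)\ln T/\pi$. Let $P$ be given by Lemma 10, with coefficients $b_j$, and put $h(N)=\sum_{j\le N}b_j$. Then $h(0)=1$ and $|h|\le\|P\|$. Under a uniform ranking, $\mathbb Eh(N)=P(z)$. Define
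$$v=(1-h(N))\,e_{\rm top}-e_{\rm click}.$$
The first term vanishes unless the top object is irrelevant. By symmetry among the irrelevant objects,
$$\mathbb Ev=(1-P(z))\frac{\bar r}z-\frac rs.$$

By (2), Lemma 6 applies to $-AUC$ with
$$F=u,\qquad D=\sqrt m,\qquad V=\|P\|+2\le T^{(1-\eta)/2+o(1)},\qquad\varepsilon=\max_{z\ge1}|P(z)|.$$
Therefore
$$R_T\le T\exp\Big(-(1-o(1))\frac{(1-\eta)^2\ln^2T}{2\pi^2m}\Big)+T^{1-\eta/3+o(1)}.$$
The first term is $T^{1-o(1)}$, so the second is negligible.

**Lower bound.** Take $k=(1+\eta)\ln T/\pi$. Let $\Delta^a$ be the measure of Lemma 11 with object $a$ in the role of object 1. Fix $\theta\in\{-1,0,1\}^m$ with $\lfloor m/2\rfloor$ entries of each sign, and put
$$\Delta=\frac1m\sum_a\theta_a\Delta^a.$$

The measure $\frac1m\sum_a|\Delta^a|$ is exchangeable and has mass at most one. Adding mass at $r=0$ turns it into an exchangeable probability distribution $Q\ge|\Delta|$. Let $Q_0$ draw $x$ uniformly from $[0,1]$ and then make each object independently irrelevant with probability $x$. Then
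$$P_\pm=\tfrac12(Q_0+Q\pm\Delta)$$
are probability distributions. The adversary picks one of them at random and uses it throughout.

*The two distributions give almost the same feedback.* By (3) and Lemma 11, for every ranking and every $j$,
$$|\Delta(N=j)|\le\delta:=2e^{-\pi k/2+k^2/m}=T^{-(1+\eta)/2+o(1)}.$$
Also, $Q_0(N=j)$ equals $1/((j+1)(j+2))$ for $j<m$ and $1/(m+1)$ for $j=m$. The $\chi^2$ divergence between the two feedback laws is thus at most $2m(m+1)^2\delta^2$.

By the chain rule, the KL divergence between the laws of the whole history is at most $2m(m+1)^2\delta^2T=o(1)$. Their total variation distance is therefore $o(1)$.

*The two distributions prefer opposite rankings.* By (2), every ranking has expected loss $1/2$ under an exchangeable distribution. Its expected loss under $P_\pm$ is therefore $1/2\pm\Lambda(\sigma)$, where
$$\Lambda(\sigma)=\frac12\,u(\sigma)\cdot\sum_r\Delta(r)\Big(\frac rs-\frac{\bar r}z\Big).$$

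Coordinate $i$ of $\sum_r\Delta(r)\,r/s$ is the average of $\Delta(N(\sigma',\cdot)=\sigma'(i)-1)$ over all rankings $\sigma'$. So it is at most $\delta$ in absolute value.

The vector $\sum_r\Delta^a(r)\,\bar r/z$ has coordinate $a$ equal to $\Gamma$. Its coordinates sum to the total mass of $\Delta^a$, which is zero. By symmetry, its other coordinates equal $-\Gamma/(m-1)$. Since $\sum_a\theta_a=0$,
$$\sum_r\Delta(r)\frac{\bar r}z=\frac{\Gamma}{m-1}\,\theta.$$
Moreover, $\max_\sigma u(\sigma)\cdot\theta=\lfloor m/2\rfloor\lceil m/2\rceil/m\ge(m-1)/4$. Reversing a ranking negates $u$. Hence
$$\lambda:=\max\Lambda=-\min\Lambda\ge\Gamma/8-m\delta.$$

The expected regrets in round $t$ under the two distributions are $\lambda+\mathbb E_+\Lambda(\sigma_t)$ and $\lambda-\mathbb E_-\Lambda(\sigma_t)$. By the total variation bound, their average is at least $(1-o(1))\lambda$, uniformly in $t$. Since $m\delta=o(\Gamma)$,
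$$R_T\ge(1-o(1))\frac{\Gamma T}8\ge T\exp\Big(-(1+o(1))\frac{(1+\eta)^2\ln^2T}{2\pi^2m}\Big).$$
As $\eta$ is arbitrary, the two bounds match. ∎

### D.5 Proof of Corollary 12

Fix $\varepsilon\in(0,1/2)$. Theorem 8 rules out $\ln T(\varepsilon)/\sqrt m\to0$ along any subsequence. If this ratio tended to infinity along a subsequence, we could choose horizons below $T(\varepsilon)$ to which Theorem 9 applies. At those horizons $R_T/T\to0$, which contradicts the definition of $T(\varepsilon)$.

Now let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$. Put $L=\pi\sqrt{2m\ln(1/\varepsilon)}$ and fix $\eta\in(0,1)$. Theorem 9 gives $T(\varepsilon)\le\lceil e^{(1+\eta)L}\rceil$ for large $m$.

Restarting a learner shows that $R_{nT}\le nR_T$. If $T(\varepsilon)\le e^{(1-\eta)L}$ along a subsequence, some multiple $T'$ of $T(\varepsilon)$ would satisfy $\ln T'=(1-\eta)L+O(1)$ and $R_{T'}\le\varepsilon T'$. But Theorem 9 gives $R_{T'}/T'=\varepsilon^{(1-\eta)^2+o(1)}>\varepsilon$, a contradiction. ∎
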